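# MAXIMUM ENTROPY AND WHITTLE'S LIKELIHOOD FOR STATIONARY POINT PROCESSES OF HIGH INTENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least relative entropy rate, with respect to the Poisson process, of a stationary point process on $\mathbb R^d$ with prescribed normalized spectral density $S$, as the intensity tends to infinity. If $0\le S\le1$ is prescribed on a bounded frequency band, the limit is given by the Gaussian formula of Kolmogorov and Burg, with no smoothness assumption. If $S$ is prescribed everywhere, is strictly positive, and has a covariance density which is integrable, square integrable and bounded below, the limit is the supremum of Whittle's likelihood over an explicit class of models. It then agrees with the Gaussian formula if and only if a mean field functional is nonnegative, and it is strictly smaller whenever $S(0)>1$. Applications include a Szegő criterion and the local large deviation rate of the periodogram of a Poisson process of high intensity.

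*AMS subject classifications.* Primary 60G55; secondary 62M15, 60F10, 94A17.

*Key words and phrases.* Point processes, maximum entropy, Whittle likelihood, structure factor, large deviations.

## 1 Introduction

For time series, the likelihood of Whittle (1953) has an exact information theoretic meaning. Among stationary sequences with a given spectral density, the Gaussian one has the largest entropy rate. By Kolmogorov's formula, its relative entropy rate with respect to white noise is the maximum of Whittle's limiting log likelihood ratio. This fact underlies the maximum entropy method of Burg (1975) and the large deviation theory of Gaussian sequences [cf. Donsker and Varadhan (1985)].

Hawkes and Adamopoulos (1973) and Tuan (1981) carried Whittle's method over to point processes, where it remains in use [e.g. Yang and Guan (2024), Tang et al. (2026)]. Eichler (1995) used empirical spectral processes to maximize the likelihood over nonparametric classes, and took its limit as a measure of distance between model and process. However, no point process is Gaussian. We ask whether Whittle's likelihood still measures information in this setting.

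Let $N$ be a stationary point process on $\mathbb R^d$ with intensity $p$ and locally finite second moments. Put $Y=p^{-1/2}(N-p\,dx)$ and $\hat g(\lambda)=\int e^{-i\lambda\cdot x}g(x)dx$. We say that $N$ has the normalized spectral density $S$ on a symmetric open set $B$ if

$$\mathbb E|Y(g)|^2=(2\pi)^{-d}\int_B|\hat g(\lambda)|^2S(\lambda)d\lambda$$

for all Schwartz functions $g$ with $\hat g$ supported in $B$. If $N$ is simple with covariance density $p\,c(x)$, then $S=1+\hat c$. In physics, $S$ is called the structure factor.

Let $D$ denote relative entropy and $\Pi_p$ the Poisson process of intensity $p$. The relative entropy rate of $N$ is

$$h(N)=\lim_{T\to\infty}T^{-d}D\big(N|_{[0,T]^d}\,\big\|\,\Pi_p|_{[0,T]^d}\big).\tag{1.1}$$

By superadditivity the limit is also the supremum over $T$ [cf. Georgii and Zessin (1993)]. Our object of study is

$$H_p(S,B)=\inf\{h(N)\mid N\text{ has intensity }p\text{ and normalized spectral density }S\text{ on }B\}.$$

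With $\kappa=\frac12(2\pi)^{-d}$, its Gaussian counterpart is

$$W(S,B)=\kappa\int_B\{S-1-\log S\}\,d\lambda .$$

We omit $B$ when $B=\mathbb R^d$. Whittle's limiting log likelihood ratio of the model $f=1/(1+\hat v)$ against the Poisson process is, per unit volume,

$$\mathcal L_S(v)=\kappa\int\{\log(1+\hat v)-\hat v\,S\}\,d\lambda.\tag{1.2}$$

Its unrestricted maximum is $W(S)$, attained at $f=S$.

We determine the limit of $H_p$ as $p\to\infty$ in two situations. In both, the spectrum is matched exactly and the infinite volume limit is taken first. For bounded $B$ and any measurable even $S$ with $0\le S\le1$, the limit is $W(S,B)$. For $B=\mathbb R^d$ and strictly positive $S=1+\hat c$, with $c\in L^1\cap L^2$ bounded below, the limit is the supremum of (1.2) over a convex class of "stable" functions $v$. This supremum can be smaller than $W(S)$, and can even vanish. The reason is that a point process can produce variance through rare bursts, which may cost less entropy than Gaussian fluctuations. For spectra with zeros prescribed on all of $\mathbb R^d$, we prove only the lower bound and the large deviation result.

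The problem of computing $H_p$ was considered by Ariel and Diamant (2020), who proposed $W$ as an approximation for inferring entropy from scattering data. We know of no earlier rigorous evaluation. Even finiteness of $H_p$ requires a process with the given spectrum to exist. The general construction of Kuna, Lebowitz and Speer (2007) needs $\|c\|_1\le1/e$, and Zhang and Torquato (2020) treat that question numerically. The functional defining stability is the mean field free energy [cf. Gates and Penrose (1969)], in the form used by Ramakrishnan and Yussouff (1979) as a criterion for freezing. Gaussian corrections to the free energy of a given potential were derived formally by Lebowitz, Stell and Baer (1965), and rigorously for charge symmetric Coulomb systems by Kennedy (1983). In a fixed volume they belong to Laplace's method [e.g. Bolthausen (1986)].

Section 2 contains the two limit theorems. In Section 3 we derive the local large deviation rate of the periodogram and a Szegő criterion, and we discuss examples, among them rational spectra and Burg's extension problem. The bounded band case rests on a local limit bound in a dimension proportional to the volume, which is proved in the Appendix.

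## 2 The entropy of point processes with a given spectrum

Let $\eta(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. Then $t\eta(u)$ is the relative entropy of the Poisson law with mean $t(1+u)$ with respect to that with mean $t$. We call a real even function $v\in L^1\cap L^2$ *stable* if

$$\int\eta(u(x))dx+\frac12\iint v(x-y)u(x)u(y)\,dx\,dy\ge0\tag{2.1}$$

for all bounded, compactly supported $u\ge-1$. Taking $u$ small shows that $\hat v\ge-1$. We define

$$W^*(S)=\sup\{\mathcal L_S(v)\mid v\text{ stable}\}.$$

**Assumptions**

(A1) $S=1+\hat c\ge0$, where $c\in L^1\cap L^2$ is real, even and bounded below.

(A2) $S(\lambda)>0$ for all $\lambda$.

(B) $B$ is a bounded symmetric open set, and $S\ge0$ is even and integrable on $B$.

The lower bound in (A1) is necessary, since $c\ge-p$ for any simple point process of intensity $p$. With the concave function $\zeta(x)=\log(1+x)-x\le0$, we have under (A1)

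$$\mathcal L_S(v)=\kappa\int\zeta(\hat v)d\lambda-\frac12\int v\,c\,dx.\tag{2.2}$$

**Theorem 2.1** *Under (A1) and (A2),*

$$\lim_{p\to\infty}H_p(S)=W^*(S).$$

*The same holds if the infimum is restricted to ergodic processes. Moreover $W^*(S)\le W(S)<\infty$, with equality if and only if the function $v_S$ defined by $\hat v_S=1/S-1$ is stable.*

Proof. The limit follows from Theorems 2.5 and 2.6 below. For the last assertion, note that $S$ is bounded away from zero. Hence $W(S)<\infty$, and $v_S\in L^1\cap L^2$ by Wiener's lemma. With $x=S(1+\hat v)$,

$$W(S)-\mathcal L_S(v)=\kappa\int\{x-1-\log x\}d\lambda\ge\frac\kappa4\int\min\{|x-1|,|x-1|^2\}d\lambda .$$

Thus $W^*\le W$, with equality if $v_S$ is stable. Conversely, let $v_n$ be stable with $\mathcal L_S(v_n)\to W(S)$. Then $\hat v_n\to\hat v_S$ in $L^1+L^2$. Since $|\hat u|^2\in L^2\cap L^\infty$, inequality (2.1) passes to the limit. □

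On a bounded band, the spectrum may be arbitrarily rough and may have zeros.

**Theorem 2.2** *Under (B),*

$$W(S\wedge1,B)\le\liminf_{p\to\infty}H_p(S,B)\le\limsup_{p\to\infty}H_p(S,B)\le W(S,B).$$

*In particular, $H_p(S,B)\to W(S,B)\in[0,\infty]$ if $S\le1$.*

The proof is given in the Appendix. The processes constructed there are not claimed to be ergodic.

All our lower bounds use the entropy inequality

$$D(P\|Q)\ge\mathbb E_PF-\log\mathbb E_Qe^F.\tag{2.3}$$

We begin with a finite dimensional problem. Let $\pi_t$ be the law of independent Poisson variables $N_1,\dots,N_n$ with mean $t$, and let $Z$ be the vector with entries $(N_i-t)/\sqrt t$. For $u\in[-1,\infty)^n$ write $\eta(u)=\sum\eta(u_i)$. A symmetric matrix $V$ is called stable if $\eta(u)+\frac12u'Vu\ge0$ for all such $u$. In this case $I+V$ is nonnegative definite. Put

$$\Psi(\Sigma)=\tfrac12\sup\{\log\det(I+V)-\operatorname{tr}V\Sigma\mid V\text{ stable}\}.$$

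**Lemma 2.3** (i) *If $V$ is stable and $0<s<1$, then $\mathbb E_{\pi_t}\exp(-\frac s2Z'VZ)$ is at most $\{2/(1-s)\}^n$ and tends to $\det(I+sV)^{-1/2}$ as $t\to\infty$.*

(ii) *Let $\Sigma$ be positive definite and $\varepsilon>0$. For all large $t$ there is a law $P_t$ on $\mathbb N_0^n$ with*

$$\mathbb E_{P_t}Z=0,\qquad\|\mathbb E_{P_t}ZZ'-\Sigma\|\le\varepsilon,\qquad D(P_t\|\pi_t)\le\Psi(\Sigma)+\varepsilon .$$

Proof. (i) Stability with $u=Z/\sqrt t$ gives $-\frac12Z'VZ\le\sum_it\eta(N_i/t-1)$. By Chernoff's bound, each summand exceeds $x$ with probability at most $2e^{-x}$. This proves the bound. Applying it with a larger $s$ gives uniform integrability, and the limit follows from the central limit theorem.

(ii) Let $w(\Sigma)=\frac12\{\operatorname{tr}\Sigma-n-\log\det\Sigma\}$, the relative entropy of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I)$. Define

$$F(\Sigma)=\inf\Big\{w(\Sigma_0)+\sum_ka_k\eta(u_k)\ \Big|\ \Sigma=\Sigma_0+\sum_ka_ku_ku_k'\Big\},$$

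where the sums are finite, $\Sigma_0$ is positive definite, $a_k\ge0$ and $u_k\in[-1,\infty)^n$. The function $F$ is convex and finite on the open cone of positive definite matrices. It therefore has a subgradient $-V/2$ at $\Sigma$. Since $F(\Sigma+uu')\le F(\Sigma)+\eta(u)$, the matrix $V$ is stable. Further,

$$F(\Sigma)\le w(\Sigma_1)+\tfrac12\operatorname{tr}V(\Sigma_1-\Sigma)$$

for every positive definite $\Sigma_1$. Minimizing over $\Sigma_1$ yields $F(\Sigma)\le\Psi(\Sigma)$.

Now take a nearly optimal representation of $\Sigma$. By truncation, choose an even, continuous, compactly supported probability density $\varphi$ with respect to $\mathcal N(0,I)$ whose covariance and relative entropy are close to $\Sigma_0$ and $w(\Sigma_0)$. Form a mixture as follows. With probability $a_k/t$, use independent Poisson variables with mean vector $t(1+u_k)$. With the remaining probability, use the law proportional to $\varphi(Z)\pi_t$.

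As $t\to\infty$, the $k$th component contributes $a_ku_ku_k'$ to $\mathbb EZZ'$. By convexity, it contributes at most $a_k\eta(u_k)$ to the relative entropy. The last component is handled by the central limit theorem. The mean $m_t$ of $Z$ tends to zero. If $m_t\ne0$, we mix in, with weight $|m_t|/(1+|m_t|)$, the product Poisson law under which $\mathbb EZ=-m_t/|m_t|$. This law has bounded relative entropy and second moments. So the mean becomes zero, and the other bounds change by $o(1)$. □

A *grid* $G$ is a cube $\Lambda=[0,L]^d$ divided into $n$ congruent cubic cells. Using the normalized indicators of the cells as an orthonormal system, we identify a symmetric matrix $V$ with an operator on $L^2(\mathbb R^d)$ with kernel $V(x,y)$. We put

$$\bar V(z)=|\Lambda|^{-1}\int V(x+z,x)dx .$$

For even $a\in L^1\cap L^2$, let $a_G$ be the matrix of convolution by $a$ in this system. Then

$$\operatorname{tr}(Va_G)=|\Lambda|\int\bar V a\,dx,\qquad\overline{a_G}\to a\ \text{ in }L^1\text{ and }L^2,\tag{2.4}$$

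where first $n\to\infty$ and then $L\to\infty$. Indeed, the kernel of $a_G$ converges to $a(x-y)$ in $L^2(\Lambda^2)$, so the first limit is $a(z)|\Lambda\cap(\Lambda+z)|/|\Lambda|$.

**Lemma 2.4** *Under (A1), $\ \sup_G|\Lambda|^{-1}\Psi(I+c_G)=W^*(S)$.*

Proof. We have $2\Psi(I+c_G)=\sup_V\{\operatorname{tr}\zeta(V)-\operatorname{tr}Vc_G\}$. Let $\alpha_i$ be the eigenvalues of $V$ and $\psi_i$ its orthonormal eigenfunctions. Bessel's inequality gives $\sum_i|\hat\psi_i(\lambda)|^2\le|\Lambda|$.

If $v$ is stable, then (2.1) for step functions shows that $V=v_G$ is stable. In this case $\alpha_i=(2\pi)^{-d}\int\hat v|\hat\psi_i|^2$. Jensen's inequality and $\zeta\le0$ yield

$$\operatorname{tr}\zeta(v_G)\ge(2\pi)^{-d}\int\zeta(\hat v)\sum_i|\hat\psi_i|^2d\lambda\ge2\kappa|\Lambda|\int\zeta(\hat v)d\lambda .$$

By (2.2) and (2.4), the supremum over grids is at least $\mathcal L_S(v)$.

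Conversely, let $V$ be stable. Applying Jensen's inequality in each cell, we find for every $z$

$$\int_\Lambda\eta(u(x+z))dx+\frac12\iint V(x,y)u(x+z)u(y+z)\,dx\,dy\ge0 .$$

Integration over $z$ shows that $v=\bar V$ is stable. Moreover $\hat v=\sum_i\alpha_i|\hat\psi_i|^2/|\Lambda|$. Concavity and $\zeta(0)=0$ give $\zeta(\hat v)\ge\sum_i\zeta(\alpha_i)|\hat\psi_i|^2/|\Lambda|$. Integrating and using (2.4), we obtain $2|\Lambda|\mathcal L_S(v)\ge\operatorname{tr}\zeta(V)-\operatorname{tr}Vc_G$. □

**Theorem 2.5** *Under (A1), $\ \liminf_{p\to\infty}H_p(S)\ge W^*(S)$.*

Proof. Fix a grid and put $t=p|\Lambda|/n$. If $N$ has intensity $p$ and normalized spectral density $S$, its standardized cell counts satisfy $\mathbb EZZ'=I+c_G$. For stable $V$ and $s<1$, relations (1.1) and (2.3) give

$$|\Lambda|h(N)\ge-\tfrac s2\operatorname{tr}V(I+c_G)-\log\mathbb E_{\pi_t}\exp(-\tfrac s2Z'VZ).$$

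Let $p\to\infty$, using Lemma 2.3(i), and then $s\to1$. Lemma 2.4 completes the proof. □

**Theorem 2.6** *Assume (A1) and (A2), and let $\delta>0$. For all large $p$ there is a simple ergodic point process $N$ with intensity $p$, normalized spectral density $S$ and $h(N)\le W^*(S)+\delta$.*

Proof. Fix $0<\theta<\inf S$, and put $c'=c/(1-\theta)$ and $S'=1+\hat c'$. Then $S'$ satisfies (A1) and (A2). The function $s\mapsto W^*(1+s\hat c)$ is convex and finite near $s=1$, hence continuous there. We can therefore choose $\theta$ such that $W^*(S')\le W^*(S)+\delta/2$.

Given $\varepsilon>0$, choose by (2.4) a grid for which $\overline{c'_G}$ is within $\varepsilon$ of $c'$ in $L^1$ and $L^2$. Apply Lemma 2.3(ii) with $\Sigma=I+c'_G$ and $t=(1-\theta)p|\Lambda|/n$. Tile $\mathbb R^d$ with copies of the grid and draw the counts in each copy independently from $P_t$. Place the points independently and uniformly in their cells, and shift the whole configuration uniformly over $\Lambda$.

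This gives a simple ergodic process $N_1$. Since $\mathbb EZ=0$, its mean density given the shift is the constant $(1-\theta)p$. Its covariance density is therefore $(1-\theta)p\,c_1$, with $c_1=\overline{\mathbb EZZ'-I}$. The function $c_1$ is bounded uniformly in $p$. If the accuracy in Lemma 2.3 is high enough, $c_1$ is within $2\varepsilon$ of $c'$ in both norms, and Lemma 2.4 gives

$$h(N_1)\le|\Lambda|^{-1}D(P_t\|\pi_t)\le W^*(S')+\varepsilon .$$

The remaining error $a=(1-\theta)(c'-c_1)/\theta$ is bounded below uniformly in $p$, and its $L^1$ and $L^2$ norms are at most $2\varepsilon/\theta$. For small $\varepsilon$ and large $p$, Lemma A.1 provides an independent mixing process $N_2$ with intensity $\theta p$, covariance density $\theta p\,a$ and $h(N_2)\le16\varepsilon^2/\theta^2$.

The sum $N=N_1+N_2$ is simple and ergodic, with intensity $p$ and covariance density $p\,c$. Since sums of independent Poisson processes are Poisson, $h(N)\le h(N_1)+h(N_2)$. It remains to take $\varepsilon$ small. □

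## 3 Applications to spectral analysis

We first show that $W^*$ governs the large deviations of the periodogram

$$I^{(T)}(\lambda)=T^{-d}\Big|\int_{[0,T]^d}e^{-i\lambda\cdot x}Y(dx)\Big|^2 .$$

For real, even, continuous $g$ with compact support and integrable $\hat g$, put

$$A^{(T)}(g)=(2\pi)^{-d}\int\hat g\,I^{(T)}d\lambda,\qquad A(g)=(2\pi)^{-d}\int\hat g\,S\,d\lambda .$$

For a finite set $\mathcal G$ of such functions, let $P_{p,T}(\mathcal G,\varepsilon)$ be the probability under $\Pi_p$ that $|A^{(T)}(g)-A(g)|<\varepsilon$ for all $g\in\mathcal G$. In the next theorem, $S$ may have zeros.

**Theorem 3.1** *Under (A1),*

$$\inf_{\mathcal G,\varepsilon}\ \limsup_{p\to\infty}\ \limsup_{T\to\infty}\ T^{-d}\log P_{p,T}(\mathcal G,\varepsilon)=-W^*(S),$$

*and the same holds with both upper limits replaced by lower limits.*

Proof. For the lower bound, fix $\mathcal G$ and $\varepsilon$. Choose $s<1$ so close to one that replacing $c$ by $sc$ changes each $A(g)$ by less than $\varepsilon/2$. The spectrum $1+s\hat c$ satisfies (A2). Convexity and $W^*(1)=0$ give $W^*(1+s\hat c)\le W^*(S)$.

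Let $N$ be the process of Theorem 2.6 for this spectrum. Up to boundary terms, $A^{(T)}(g)$ is an ergodic average. So the event in question has probability $q_T\to1$ under $N$. The data processing inequality yields $-q_T\log P_{p,T}\le T^dh(N)+\log2$, which proves the lower bound.

For the upper bound, take $\mathcal G=\{\bar V\}$ with $V$ a stable matrix. Let $U_z$ be the quadratic form $Z'VZ$ computed from $Y|_{[0,T]^d}$ on the grid shifted by $z$. Then

$$T^dA^{(T)}(\bar V)=|\Lambda|^{-1}\int_\Lambda\sum_{k\in\mathbb Z^d}U_{z+Lk}\,dz,$$

and for fixed $z$ the summands are independent. The bound of Lemma 2.3(i) also holds for the $O(T^{d-1})$ grids cut by the boundary, because $\eta(\alpha u)\le\alpha\eta(u)$ for $0\le\alpha\le1$. We apply Markov's inequality to $\exp\{-\frac s2T^dA^{(T)}(\bar V)\}$ and Jensen's inequality in $z$. This gives

$$\limsup_p\limsup_TT^{-d}\log P_{p,T}\le\frac s2\{A(\bar V)+\varepsilon\}-\frac{\log\det(I+sV)}{2|\Lambda|}.$$

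Here $A(\bar V)=|\Lambda|^{-1}\operatorname{tr}V(I+c_G)$. Let $\varepsilon\to0$ and $s\to1$, and use Lemma 2.4. □

Next we obtain a point process version of Szegő's criterion.

**Theorem 3.2** *Assume (B). If $\int_B\log S>-\infty$, then $H_p(S,B)$ is bounded for large $p$. Otherwise $H_p(S,B)\to\infty$, and for $d=1$ we even have $H_p(S,B)=\infty$ for every $p$.*

Proof. By Theorem 2.2, only the last assertion remains. Suppose $N$ has the given spectrum and $h(N)<\infty$. Krein's theorem states that a mean square continuous stationary process is linearly determined by its remote past if the density $f$ of the absolutely continuous part of its spectrum satisfies $\int(1+\lambda^2)^{-1}\log f=-\infty$ [cf. Dym and McKean (1976)]. It applies to $Y*\chi$ for every $\chi\in C_c^\infty$. Hence $N|_{(0,1]}$ is a function of $N|_{(-\infty,0]}$.

By the chain rule, the relative entropy on $(-n,1]$ exceeds that on $(-n,0]$ by the conditional relative entropy of $N|_{(0,1]}$ given $N|_{(-n,0]}$. As $n\to\infty$, this increases to the conditional relative entropy given the whole past. That limit is infinite, because $\Pi_p$ gives probability zero to each nonempty configuration. This contradicts $h(N)<\infty$. □

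In the examples, we assume (A1) and (A2).

**Example 3.3** Every $v$ with $\hat v\ge0$ is stable, so $H_p(S)\to W(S)$ whenever $S\le1$.

Every $v\ge0$ with $\int v\le1$ is stable as well. Indeed, for $a\ge0$ and $0\le b\le1$, Young's inequality and a comparison of power series give

$$ab\le\eta(a)+e^b-1-b\le\eta(a)+\eta(-b).$$

Hence $\eta(u(x))+\eta(u(y))+u(x)u(y)\ge0$. Integration against $v(x-y)/2$ yields (2.1). Thus the Gaussian formula also holds for some spectra with arbitrarily high peaks.

**Example 3.4** Suppose the spectrum is overdispersed, that is, $S(0)>1$. Then $\int v_S<0$. Take $u=R\,1_{[0,L]^d}$ with $L$ large and let $R\to\infty$. The negative quadratic term in (2.1) dominates, so $W^*(S)<W(S)$.

The same scaling shows that $\int\hat v|\hat\psi|^2\ge0$ for all stable $v$ and all nonnegative $\psi\in L^1\cap L^2$. By (2.2), $W^*(S)=0$ for the Neyman–Scott spectra $S=1+|\hat\psi|^2$.

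For the simplest rational model on the line, $S=(\lambda^2+a^2)/(\lambda^2+b^2)$ with $a,b>0$, we obtain

$$W(S)=\frac{(b-a)^2}{4b},\qquad\lim_{p\to\infty}H_p(S)=\frac{\max(b-a,0)^2}{4b}.$$

For $a\le b$ this follows from Example 3.3. For $a>b$, which is the spectrum of a Hawkes process with exponential kernel, take $\psi$ proportional to $e^{-bx}1_{\{x>0\}}$.

**Example 3.5** The Gaussian formula can also fail without overdispersion. Let $d\ge2$, let $S$ be isotropic, and suppose $S(\lambda_1)\ge33$ for some $\lambda_1\ne0$. Let $\lambda_1,\dots,\lambda_6$ form a regular hexagon centered at zero, and put $u=\frac1{10}\sum_je^{i\lambda_j\cdot x}$.

Then $u\ge-0.3$, so that $\eta(u)\le u^2/2-u^3/6+u^4/8.4$. The mean values of $u^2$, $u^3$ and $u^4$ are $0.06$, $0.012$ and $0.009$. If we restrict $u$ to large cubes, the left side of (2.1) for $v_S$ is, per unit volume, asymptotically at most

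$$0.03/S(\lambda_1)-0.002+0.009/8.4<0 .$$

Hence $W^*(S)<W(S)$, whatever the other values of $S$ are. The constant 33 is not optimal.

**Example 3.6** In Burg's problem, the covariances are known only at short lags. Let $d=1$, and suppose that $v_S$ is stable and vanishes outside $[-a,a]$. The support condition holds for the autoregressive spectra $S=|1-\hat k|^{-2}$ with $k$ supported in $[0,a]$.

Fix $a'>a$. For $V=(v_S)_G$ and a fine grid, the proof of Theorem 2.5 uses the covariance measure only on $(-a',a')$. So the least entropy rate among all processes matching the covariance measure on this interval still tends to $W(S)$. Stable autoregressive spectra are therefore asymptotically maximum entropy extensions.

## Appendix

The first lemma removes the approximation error in the proof of Theorem 2.6.

**Lemma A.1** *Let $a$ be even, with $\|a\|_1\le1/8$, $\|a\|_2\le1$ and $a\ge-K$ for some $K\ge0$. For $p\ge2K+16$ there is a simple mixing point process with intensity $p$, covariance density $p\,a$ and relative entropy rate at most $4\|a\|_2^2$.*

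Proof. Put $q=p/2$ and consider the equation

$$b=a-\tfrac q2\{\exp(b*b/q)-1\}\tag{A.1}$$

on the set of even $b$ with $\|b\|_i\le2\|a\|_i$ for $i=1,2$. On this set $|b*b|\le4$, and $\frac q2(e^{x/q}-1)$ is 1-Lipschitz for $|x|\le4$. By Young's inequality, the right side maps the set into itself and contracts both norms by the factor $1/2$. The solution satisfies $b\ge-K-4>-q$.

Let $\Pi$ be a Poisson process of intensity $q$. Given $\Pi$, let $\Xi$ be a Poisson process with intensity $q\,m(y)$, where

$$m(y)=e^{-\int b}\prod_{x\in\Pi}\{1+b(y-x)/q\}.$$

Then $\mathbb Em=1$ and $\mathbb E\,m(y)m(y')=\exp\{b*b(y-y')/q\}$. By Mecke's formula, the cross covariance density of $\Pi$ and $\Xi$ is $q\,b$. Thus $\Pi+\Xi$ has covariance density $2qb+q^2\{\exp(b*b/q)-1\}$, which equals $p\,a$ by (A.1).

The process is mixing, being a factor of Poisson processes. Conditioning on $\Pi$ and using convexity, we bound its relative entropy rate by $q\,\mathbb E\,m\log m\le q\log\mathbb Em^2=\|b\|_2^2$. □

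**Proof of the lower bound in Theorem 2.2.** Suppose that, along a sequence $p\to\infty$, there are processes with the given spectrum on $B$ and with $h(N)\le H<\infty$. If $g$ is real, $|g|\le1$ and $g$ is supported in a unit cube, then (2.3) gives $\mathbb E|Y(g)|\le H+2$ for $p\ge1$. Hence, for general $g$,

$$\mathbb E|Y(g)|\le2(H+2)\sum_{k\in\mathbb Z^d}\sup_{k+[0,1]^d}|g|.\tag{A.2}$$

Choose a real smooth $\chi$ supported in $[0,1+\varepsilon]^d$ with $\sum_k\chi(x-k)^2=1$. The functions

$$\chi_\omega(x)=L^{-d/2}\chi(x/L)e^{i\omega\cdot x},\qquad\omega\in(2\pi/L)\mathbb Z^d,$$

are orthonormal. Let $w\ge0$ be even and continuous, with compact support in $B$. Let $\Omega$ contain one member of each pair $\pm\omega\ne0$ in this support. Under $\Pi_p$, the variables $Y(\chi_\omega)$, $\omega\in\Omega$, converge as $p\to\infty$ to independent copies of a standard complex normal variable $\xi$.

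Take $\hat\psi\in C_c^\infty(B)$ with values in $[0,1]$ and equal to one near the support of $w$. As $L\to\infty$, the difference $\chi_\omega-\psi*\chi_\omega$ tends to zero in Schwartz space, uniformly in $\omega\in\Omega$. For fixed $K$, (A.2) therefore gives

$$\mathbb E(|Y(\chi_\omega)|\wedge K)^2\le(2\pi)^{-d}\int_B|\hat\chi_\omega|^2S\,d\lambda+o(1),$$

uniformly in $\omega$ and $p$.

The sum $L^{-d}\sum_\omega w(\omega)|\hat\chi_\omega(\lambda)|^2$ over all $\omega$ differs from $w(\lambda)\Gamma(L\lambda)$ by $o(1)$, uniformly in $\lambda$. Here $\Gamma=\sum_k|\hat\chi(\cdot-2\pi k)|^2$ is bounded and periodic with mean one. The integral of this sum against $S$ therefore tends to $\int wS$.

We apply (2.3) on $[0,(1+\varepsilon)L]^d$ with $F=-\sum_\Omega w(\omega)(|Y(\chi_\omega)|\wedge K)^2$. Letting $p\to\infty$ and then $L\to\infty$, we get

$$(1+\varepsilon)^dH\ge\kappa\int_B\big\{-\log\mathbb E\exp(-w(|\xi|\wedge K)^2)-wS\big\}d\lambda .$$

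As $K\to\infty$, the integrand tends to $\log(1+w)-wS$. The supremum over $w$ of the resulting right side is $W(S\wedge1,B)$. Finally let $\varepsilon\to0$. □

For the upper bound, we show that the low frequency coefficients of independent uniform points have a density which is not much smaller than the Gaussian one. As in work on spherical designs [cf. Bondarenko, Radchenko and Viazovska (2013)], we move well distributed points slightly in order to meet exact constraints. Here we also need the Jacobian of this motion.

Let $\phi$ be the scaling function of Meyer (1992). It is a real even Schwartz function whose translates $\phi_k=\phi(\cdot-k)$, $k\in\mathbb Z^d$, are orthonormal. Its Fourier transform is one on $[-2\pi/3,2\pi/3]^d$ and vanishes outside $[-4\pi/3,4\pi/3]^d$. Poisson summation gives

$$\sum_k\phi_k(x)e^{-i\lambda\cdot k}=e^{-i\lambda\cdot x},\qquad\lambda\in[-2,2]^d.\tag{A.3}$$

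Let $\ell$ be a large integer and $L$ a multiple of $\ell$. We regard $\mathbf x\in(\mathbb R^d/L\mathbb Z^d)^n$ as a periodic counting measure $N$ on $\mathbb R^d$ with intensity $p=n/L^d$, and define $Y$ as before. The sequence $\Phi(\mathbf x)=(Y(\phi_k))_k$ lies in the Euclidean space $E$ of $L$-periodic real sequences with sum zero over a period. Let $\gamma$ be the standard normal law on $E$, and let $\rho$ be the law of $\Phi$ for uniformly distributed $\mathbf x$. The cubes $Q=\ell k+[0,\ell)^d$ are called blocks, and we write $y_Q=\sum_{k\in Q}y_k$.

**Lemma A.2** *Suppose $\ell/2\le(\log p)^2\le2\ell$. Then on the set $\{y\in E\mid\|y\|_\infty\le\ell\}$,*

$$\rho(dy)\ge\exp\Big\{-\varepsilon_\ell L^d-2\ell^{-d}\sum_Qy_Q^2\Big\}\gamma(dy).$$

*The sum runs over the blocks of one period, and $\varepsilon_\ell\to0$ depends only on $\ell$ and $d$.*

Proof. Below, $C$ denotes constants depending only on $d$ and $\phi$. Note that $p$ exceeds every fixed power of $\ell$ for large $\ell$. Fix $y$ with $\|y\|_\infty\le\ell$.

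*Step 1: starting configurations.* Order the blocks of one period so that consecutive blocks are adjacent. By rounding the partial sums of $t_Q=p\ell^d+\sqrt p\,y_Q$ to the nearest integers, we obtain positive integers $n_Q$ with sum $n$. All partial sums of $n_Q-t_Q$ are at most $1/2$ in modulus.

Given the counts $N(Q)=n_Q$, the blocks are independent. The measure $Y|_Q$ has a conditional mean with density at most $\ell+1$ in modulus. Its deviation from this mean has expected squared norm at most $Cn_Q/p\le C\ell^d$ in the Sobolev space $H^{-d}(\mathbb R^d)$. Let $\mathcal A$ be the event that the counts are $n_Q$ and that each of these squared norms is at most twice this bound.

The multinomial probability of the counts is at least the product of the corresponding Poisson probabilities. A Poisson law with mean $t$ gives mass at least $(e\sqrt m)^{-1}\exp\{-(m-t)^2/t\}$ to $m\ge1$. With Markov's inequality, we find

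$$\log\mathbb P(\mathcal A)\ge-C\ell^{1/2-d}L^d-2\ell^{-d}\sum_Qy_Q^2.\tag{A.4}$$

On $\mathcal A$, we have for every block and every smooth $g$

$$|Y(g1_Q)|\le\ell^C\max_{|\alpha|\le d}\ \sup_{\operatorname{dist}(x,Q)\le1}|\partial^\alpha g(x)|.\tag{A.5}$$

Let $\|Y\|_*$ be the supremum of $|Y(g)|$ over all smooth $g$ such that, for some $z$, $|\partial^\alpha g(x)|\le(1+|x-z|)^{-d-1}$ for all $x$ and $|\alpha|\le d$. By (A.5), $\|Y\|_*\le\ell^C$ on $\mathcal A$. In particular, each unit cube contains at most $Cp$ points.

*Step 2: a bounded current.* Let $\rho_{\mathcal A}$ be the image under $\Phi$ of the uniform law restricted to $\mathcal A$, and let $U_r(\cdot)$ denote balls in $E$. By the differentiation theorem for Radon measures, there is $y'=\Phi(\mathbf x')$ with $\mathbf x'\in\mathcal A$ and

$$\limsup_{r\to0}\frac{\rho_{\mathcal A}(U_r(y'))}{\gamma(U_r(y'))}\ge\tfrac12\mathbb P(\mathcal A).\tag{A.6}$$

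Let $e_1,\dots,e_d$ be the unit vectors, and index the lattice edges by $a=(k,s)$ with $1\le s\le d$. For a function $j$ on the edges, put $(\operatorname{div}j)_k=\sum_s(j_{k,s}-j_{k-e_s,s})$. We claim that there is a periodic $j$ with

$$\operatorname{div}j=y'-y,\qquad\|j\|_\infty\le\ell^C.\tag{A.7}$$

With $Y'$ belonging to $\mathbf x'$, write $y'_k-y_k$ as the sum over all blocks of the terms $Y'(\phi_k1_Q)-y_k1_Q(k)$. If $k_Q$ is the corner of $Q$, such a term is at most $\ell^C(1+|k-k_Q|)^{-2d-2}$ in modulus, by (A.5). Transport it from $k$ to $k_Q$ along a shortest lattice path, chosen by a translation invariant rule. The current due to $Q$ through an edge at distance $R$ from $k_Q$ is then at most $\ell^C(1+R)^{-d-2}$, which is summable over $Q$.

The mass collected at $k_Q$ is $p^{-1/2}(n_Q-t_Q)$. These masses have bounded partial sums and total zero over a period. They can thus be transported along the ordered blocks with a bounded current, and (A.7) follows.

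*Step 3: the flow.* We use the differentiated and integrated scaling functions of Lemarié-Rieusset (1992). Put $m_s(\lambda)=(1-e^{-i\lambda_s})/(i\lambda_s)$, which has no zero on the support of $\hat\phi$. Define real Schwartz functions by $\hat\sigma_s=\hat\phi\,m_s$ and $\hat\tau_s=\hat\phi/\overline{m_s}$. Define vector fields by $\sigma_{k,s}=\sigma_s(\cdot-k)e_s$ and $\tau_{k,s}=\tau_s(\cdot-k)e_s$. Taking Fourier transforms shows that

$$\int\tau_a\cdot\sigma_{a'}=\delta_{aa'},\qquad\nabla\cdot\sigma_{k,s}=\phi_k-\phi_{k+e_s},\qquad\nabla\phi_k=\sum_s(\tau_{k-e_s,s}-\tau_{k,s}).\tag{A.8}$$

Let $M$ be the matrix with entries

$$M_{aa'}=p^{-1}N(\tau_a\cdot\sigma_{a'})=\delta_{aa'}+p^{-1/2}Y(\tau_a\cdot\sigma_{a'}).$$

As an operator on bounded sequences, it satisfies $\|M-I\|\le Cp^{-1/2}\|Y\|_*$ and $\|\nabla_{x_i}M\|\le C/p$. On the open set where $\|M-I\|<1/2$, put $\beta=M^{-1}j$ and consider the flow

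$$\dot x_i=b(x_i),\qquad b=p^{-1/2}\sum_a\beta_a\sigma_a .$$

The points move with speed at most $Cp^{-1/2}\|j\|_\infty$. If the flow starts in $\mathcal A$, then $\|Y\|_*$ changes by at most $C\|j\|_\infty$ up to time one, since there are at most $Cp$ points per unit cube. Hence the flow exists up to time one, and $\|Y\|_*\le\ell^C$ throughout.

By (A.7) and (A.8),

$$\dot\Phi=-\operatorname{div}(M\beta)=y-y'.$$

The divergence of the flow in configuration space is

$$\langle\operatorname{div}\beta,\Phi\rangle+p^{-1/2}\sum_{i=1}^n\sum_a\sigma_a(x_i)\cdot\nabla_{x_i}\beta_a .$$

We have $\|\beta-j\|_\infty\le\ell^Cp^{-1/2}$, $\|\Phi\|_\infty\le\ell^C$ and $\|\nabla_{x_i}\beta\|_\infty\le\ell^C/p$. The divergence therefore equals

$$-\frac{d}{dt}\frac{|\Phi|^2}2+O(\ell^Cp^{-1/2}L^d).$$

The time one map sends $\mathcal A\cap\Phi^{-1}(U_r(y'))$ injectively into $\Phi^{-1}(U_r(y))$. By Liouville's formula, its Jacobian is, as $r\to0$, at least

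$$\exp\{\tfrac12|y'|^2-\tfrac12|y|^2-\ell^Cp^{-1/2}L^d+o(1)\}.$$

Together with (A.6), this yields

$$\limsup_{r\to0}\frac{\rho(U_r(y))}{\gamma(U_r(y))}\ge\tfrac12\mathbb P(\mathcal A)\exp\{-\ell^Cp^{-1/2}L^d\}.$$

For $\gamma$-almost every $y$, the left side is the density of the absolutely continuous part of $\rho$. Now (A.4) proves the lemma. □

**Proof of the upper bound in Theorem 2.2.** We may assume $W(S,B)<\infty$. A dilation of space multiplies $p$, $h$ and $W$ by the same factor, so we may also assume $B\subset[-1,1]^d$. Extend $S$ by one to $[-\pi,\pi]^d$, and then periodically. Put $\sigma^2=(2\pi)^{-d}\int_{[-\pi,\pi]^d}S$.

Fix a large $p$ and let $\ell=\lceil(\log p)^2\rceil$. For large multiples $L$ of $\ell$, we use Lemma A.2 with $n=\lceil pL^d\rceil$. Below, $\varepsilon_\ell$ denotes quantities which do not depend on $L$ and tend to zero as $\ell\to\infty$.

We first construct a law for $\Phi$. Let $\lambda$ run through the nonzero frequencies in $(2\pi/L)\mathbb Z^d$ modulo $2\pi$. Let $S_\lambda>0$ be the average of $S$ over the cube of side $2\pi/L$ centered at $\lambda$. Let $\gamma_S$ be the centered stationary Gaussian law on $E$ with spectrum $(S_\lambda)$. By Jensen's inequality,

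$$D(\gamma_S\|\gamma)=\tfrac12\sum_\lambda(S_\lambda-1-\log S_\lambda)\le L^dW(S,B).$$

Condition $\gamma_S$ on $\mathcal K=\{\|y\|_\infty\le\ell/2\}$. The resulting law $\gamma'$ is centered and stationary; let $(S'_\lambda)$ be its spectrum. We use two facts about centered Gaussian vectors.

- The probability of an intersection of symmetric slabs is at least the product of their probabilities [Šidák (1967)].
- Conditioning on a symmetric convex set does not increase the variance of any linear functional [Brascamp and Lieb (1976)].

Since each coordinate has variance at most $\sigma^2$, these give $\gamma_S(\mathcal K)\ge\exp(-\varepsilon_\ell L^d)$ and $r_\lambda=S'_\lambda/S_\lambda\le1$. Gaussian laws maximize entropy for given covariance, so

$$\tfrac14\sum_\lambda(1-r_\lambda)^2\le\tfrac12\sum_\lambda(r_\lambda-1-\log r_\lambda)\le D(\gamma'\|\gamma_S)\le\varepsilon_\ell L^d .$$

The differential entropy of $\gamma_S$ exceeds that of $\gamma'$ by $-\log\gamma_S(\mathcal K)+\frac12\sum(1-r_\lambda)$. By the Cauchy–Schwarz inequality, this is again at most $\varepsilon_\ell L^d$.

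To restore the spectrum, put $\Delta=L^{-d}\sum(S_\lambda-S'_\lambda)\le\sigma^2$. Add to a sample from $\gamma'$ an independent wave $\sqrt{2\Delta}\cos(\omega\cdot k+\vartheta)$. Here $\vartheta$ is uniform, and $\omega$ is drawn independently with probabilities proportional to $S_\lambda-S'_\lambda$. The law $\mu$ of the sum has spectrum exactly $(S_\lambda)$. It is carried by $\{\|y\|_\infty\le\ell\}$ for large $\ell$. Adding an independent vector does not decrease differential entropy, and $\mu$ has the same second moments as $\gamma_S$. Hence

$$D(\mu\|\gamma)\le L^d\{W(S,B)+\varepsilon_\ell\}.$$

By Lemma A.2, $\mu\ll\rho$. Give $\mathbf x$ the density $(d\mu/d\rho)(\Phi(\mathbf x))$, so that $\Phi$ has law $\mu$. The relative entropy of $\mathbf x$ with respect to the uniform law is $D(\mu\|\rho)$. The lemma gives

$$\limsup_{L\to\infty}L^{-d}D(\mu\|\rho)\le W(S,B)+\varepsilon_\ell+\frac2{(2\pi)^d}\int_{[-\pi,\pi]^d}S(\lambda)\Big|\ell^{-d}\sum_{k\in[0,\ell)^d}e^{i\lambda\cdot k}\Big|^2d\lambda.\tag{A.9}$$

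The last integral tends to zero as $\ell\to\infty$, by dominated convergence.

Finally, shift the periodic configuration uniformly to obtain a stationary process $N^L$. By (A.3), $\mathbb E|Y(g)|^2=L^{-d}\sum_\lambda|\hat g(\lambda)|^2S_\lambda$ whenever $\hat g$ is supported in $B$. This tends to $(2\pi)^{-d}\int|\hat g|^2S$ as $L\to\infty$.

Again by (A.3), $g=\sum_kg(k)\phi_k$ for every Schwartz function with $\hat g$ supported in $[-1,1]^d$. Choose such a $g\ge0$ with $g\ge1$ on a unit cube. Since $\|\Phi\|_\infty\le\ell$, we see that $N^L$ has at most $Cp$ points in each unit cube. A subsequence of $N^L$ therefore converges in law, together with the moments of all Schwartz linear statistics. The limit $N$ is stationary, with intensity $p$ and normalized spectral density $S$ on $B$.

The relative entropy of one period of $N^L$ with respect to $\Pi_p$ is at most $D(\mu\|\rho)+O(\log L)$. By stationarity and superadditivity, it is at least $\lfloor L/T\rfloor^d$ times the relative entropy on $[0,T]^d$. By lower semicontinuity, $h(N)$ is thus bounded by the right side of (A.9). Letting $p\to\infty$ completes the proof. □
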